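\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algo}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\pE}{\tilde{\mathbb E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bT}{\mathbf T}
\newcommand{\cL}{\mathcal L}
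\newcommand{\cW}{\mathcal W}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Sum-of-squares tensor PCA via two union bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the spiked tensor model one observes $\bT=\tau\cdot v_0^{\otimes 3}+\bA$,
with $v_0\in\R^n$ a unit vector and $\bA$ Gaussian noise.
Hopkins, Shi, and Steurer proved that the degree-$4$ sum-of-squares relaxation
recovers $v_0$, and certifies its answer, once $\tau\gg n^{3/4}(\log n)^{1/4}$.

We give a short, self-contained proof of this theorem.
Its one probabilistic estimate is the textbook union bound over a net of the
sphere, used twice after a decoupling step.
No matrix concentration inequality, truncation, or trace moment is needed.
The argument treats symmetric and asymmetric noise together, works for
$\tau\gg n^{3/4}$, and fails with probability at most $e^{-n}$.

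The same estimate yields a one-page proof of the accompanying lower bound for
$3$-tensors, also with no logarithmic loss.
Thus the degree-$4$ relaxation of a random cubic form has value $\Theta(n^{3/4})$.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\emph{Tensor principal component analysis} asks for the unit vector that
maximizes a given cubic (or higher-degree) form.
The problem is NP-hard in the worst case, so it is natural to study it on random
inputs with a planted solution.
The standard model is due to Montanari and Richard \cite{MR14}.

\begin{problem}[Spiked Tensor Model]\label{prob:spiked}
Let $v_0\in\R^n$ be an unknown unit vector, let $\tau>0$, and let $\bA$ be a
$3$-tensor of independent $\mathcal N(0,1)$ entries.
From $\bT=\tau\cdot v_0^{\otimes3}+\bA$, compute a unit vector close to $v_0$.
\end{problem}

The maximum likelihood estimator maximizes
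$\bT(x)=\sum_{ijk}\bT_{ijk}x_ix_jx_k$ over the unit sphere.
The main theorem of Hopkins, Shi, and Steurer
\cite[Theorems 1.4 and 4.3]{HSS15} says that the degree-$4$ sum-of-squares (SoS)
relaxation of this maximization solves Problem~\ref{prob:spiked} when
$\tau\gg n^{3/4}(\log n)^{1/4}$.
We keep their algorithm and simplify its analysis.

\paragraph{Noise Symmetry.}
Two symmetric noise models also appear in \cite{HSS15}.
In one, $\bA$ is replaced by its average $\Sym\bA$ over the six permutations of
the indices.
In the other, $\bA$ is symmetric and its entries with $i\le j\le k$ are
independent $\mathcal N(0,1)$.
One definition covers all three models.

\begin{definition}
A random $3$-tensor $\bA$ is \emph{admissible} if its entries are centered and
jointly Gaussian, and
\begin{equation}\label{eq:admissible}
  \E\ip{\bA,\bB}^2\le 6\,\|\bB\|_F^2
  \qquad\text{for every fixed $3$-tensor $\bB$.}
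\end{equation}
\end{definition}

Independent entries satisfy \eqref{eq:admissible} with constant $1$.
The map $\Sym$ is an orthogonal projection, so it preserves admissibility.
In the last model each independent variable occupies at most six entries, and
\eqref{eq:admissible} follows from Cauchy--Schwarz.

\subsection{Results}

\paragraph{Recovery and certification.}
We prove the theorem of \cite{HSS15} in the following form.

\begin{theorem}[Informal Version]\label{thm:main-informal}
Let $\bT=\tau\cdot v_0^{\otimes3}+\bA$ with $\bA$ admissible and
$\tau\ge n^{3/4}/\varepsilon$.
With probability at least $1-e^{-n}$, a polynomial-time algorithm that rounds the
degree-$4$ SoS relaxation finds a unit vector $v$ with
$\ip{v,v_0}\ge1-O(\varepsilon^2)$.
It also certifies that $\bT(u)\le\tau\ip{v,u}^3+O(n^{3/4})$ for all unit $u$, so
that no vector far from $v$ has value close to $\tau$.
Rounding any feasible solution of value at least $(1-\delta)\tau$ gives
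correlation $1-O(\varepsilon+\delta)$ with $v_0$.
\end{theorem}

The original statement assumes $\tau\ge n^{3/4}(\log n)^{1/4}/\varepsilon$.
It gives correlation $1-O(\varepsilon)$, certified error
$O(n^{3/4}(\log n)^{1/4})$, and failure probability $O(n^{-10})$.
Theorem~\ref{thm:main-informal} implies each of these.

\paragraph{Lower bound.}
The next theorem is the lower bound \cite[Theorems 1.5 and 6.2]{HSS15} with its
factor $(\log n)^{-1/4}$ removed.
It is not used in the proof of Theorem~\ref{thm:main-informal}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, in each of the three noise models,
the following holds with probability $1-O(e^{-n})$.
The degree-$4$ relaxation has a feasible solution $\pE$, depending on $\bA$
alone, with $\pE\bA(x)\ge2cn^{3/4}$.
For every unit $v_0$ and every $0\le\tau\le cn^{3/4}$, its objective value
$\pE\bT(x)$ is at least $\tau$ and within a constant factor of the optimum.
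\end{theorem}

We do not revisit the faster spectral algorithms of \cite{HSS15} or its results
on tensors of order four and higher.

\subsection{Techniques}

As in \cite{HSS15}, Cauchy--Schwarz reduces the task of bounding the noise to
showing that the $n^2\times n^2$ matrix
\begin{equation}\label{eq:Z}
  Z=\sum_i A_i\otimes A_i-\E\sum_iA_i\otimes A_i
\end{equation}
has norm about $n^{3/2}$, where $A_1,\dots,A_n$ are the slices of $\bA$.
This is where the difficulty lies.
A direct union bound fails: a net in $\R^{n^2}$ has $e^{\Theta(n^2)}$ points,
while the single entry $\sum_i(\bA_{i11}^2-1)$ of $Z$ exceeds $n^{3/2}$ with
probability $e^{-\Theta(n^{3/2})}$.

Our observation is that the union bound succeeds when taken in two stages.
Standard decoupling replaces $Z$ by $\sum_iG_i\otimes H_i$, with $\bG,\bH$
independent copies of $\bA$.
For fixed $\bH$ this matrix is Gaussian, and a one-line computation shows that
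its bilinear form at any pair of unit vectors has standard deviation
$O(\|\bH\|)$.
Here $\|\bH\|$ is the maximum of the trilinear form of $\bH$ over unit vectors.
A net in $\R^{n^2}$, followed by a net in $\R^n$, gives
\[
  \Bigl\|\sum_iG_i\otimes H_i\Bigr\|
  \;\lesssim\;\sqrt{n^2}\cdot\|\bH\|\;\lesssim\; n\cdot\sqrt n .
\]
The norm $\|\bH\|$ is exactly the kind of quantity that the relaxation cannot
estimate well.
This does no harm, since it appears only in the proof that a certificate exists.

\paragraph{Algorithms.}
For the rounding we compare the optimal solution with the point mass at $v_0$.
At pseudo-distance $r$ from $v_0$, the signal loses $\Omega(\tau r^2)$ and the
noise gains $O(n^{3/4}r)$.
Hence $r=O(n^{3/4}/\tau)$.
This rate is what the certification step needs, because the residual
$\tau(v_0^{\otimes3}-v^{\otimes3})$ must be no larger than the noise bound.
The details of that step are omitted in \cite{HSS15}, and the rate
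$\|v-v_0\|=O(\sqrt\varepsilon)$ proved there does not by itself supply them.

\paragraph{Lower Bounds.}
We use the moments proposed in \cite{HSS15}, up to normalization.
Positivity is checked by completing one square.
The point is that on the sphere the square of a linear form $\ell$ equals
$\sum_i(x_i\ell)^2$, so the estimate for the fourth moments already controls the
second moments.
This removes the entrywise error estimates and the repair step of the original.

\subsection{Related Work}

The algorithms of Section~\ref{sec:recovery}, the notion of
$\lambda$-boundedness, and the certificate $\sum_iA_i\otimes A_i$ are from
\cite{HSS15}.
There $\|Z\|$ is bounded by estimating each $\|A_i\|$, truncating the slices,
controlling the resulting bias, and applying the matrix Bernstein inequality.
See \cite{BS14,RSS18} for surveys of the SoS method.

The bound $\|Z\|=O(n^{3/2})$ is not itself new.
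Bandeira, Lucca, Nizi\'c-Nikolac, and van Handel \cite[Section 4.2]{BLNvH24}
remove the logarithm from the guarantee of \cite{HSS15}, using matrix chaos
inequalities that rest on free probability.
The shortest earlier route that we know, and the closest to ours, is Pisier's
\cite{Pis12}, written for independent complex Gaussian matrices in work on
quantum expanders.
He decouples, applies a trace moment comparison based on Haagerup and
Thorbj{\o}rnsen \cite{HT99}, and finishes with moment bounds for the norm of one
Gaussian matrix.
We take the decoupling step as it appears there.
Our net lemma plays the role of his last step, and the trace moment comparison is
replaced by the inequality \eqref{eq:variance}.

The net lemma is standard; see \cite{Ver12} for matrices and \cite{TS14} for
tensors.
The scheme of decoupling, conditioning, and covering is used for Wishart-type
matrices by Levina and Vershynin \cite{LV12}.
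We have not seen it applied to $Z$ with the tensor norm as the variance bound.
Comparing an optimizer with the true parameter is the usual ``basic inequality''
argument of statistics.

Kothari and Xu \cite{KX25} and Li \cite{Li25} obtain thresholds without
logarithms for other algorithms.
Lower bounds for SoS of much higher degree, with a loss of $n^{\gamma}$ in $\tau$
for small $\gamma>0$, are proved in \cite{HKP17,PR20}.

\section{Preliminaries}

\subsection{Notation}

Boldface letters are tensors, and $x=(x_1,\dots,x_n)$ is a vector of
indeterminates.
We write $\ip{\cdot,\cdot}$ for the entrywise inner product and $\|\cdot\|_F$ for
its norm.
A tensor $\bF$ of order $k$ is identified with the multilinear form
$\bF(u_1,\dots,u_k)=\ip{\bF,u_1\otimes\dots\otimes u_k}$, and $\|\bF\|$ is the
maximum of this form over unit vectors.
For vectors this is the Euclidean norm, and for matrices the operator norm.

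A $3$-tensor $\bB$ has slices $(B_i)_{jk}=\bB_{ijk}$.
We put $\bB(x)=\bB(x,x,x)$, and $\bB(\cdot,u,w)$ is the vector with coordinates
$\ip{u,B_iw}$.

\subsection{Polynomials and Matrices}

An $n^2\times n^2$ matrix $M$ \emph{represents} the quartic form
$\ip{x^{\otimes2},Mx^{\otimes2}}$.
Since $\|M\|\cdot\Id-\frac12(M+M^T)$ is positive semidefinite,
\begin{equation}\label{eq:rep}
  \|M\|\cdot\|x\|^4-\ip{x^{\otimes2},Mx^{\otimes2}}
  \quad\text{is a sum of squares of quadratic forms.}
\end{equation}
The form $\|\bB(\cdot,x,x)\|^2=\sum_i\ip{x,B_ix}^2$ is represented both by
$\sum_iB_i\otimes B_i$ and by $\sum_ib_ib_i^T$, where $b_i\in\R^{n^2}$ lists the
entries of $B_i$.

\subsection{The Degree-4 Relaxation}

\begin{definition}
A \emph{pseudo-expectation} (of degree $4$, on the unit sphere) is a linear
functional $\pE$ on polynomials of degree at most $4$ such that $\pE1=1$ and,
for every $p$ of degree at most $2$,
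\[
  \pE p^2\ge0\qquad\text{and}\qquad\pE\,(\|x\|^2-1)\,p=0 .
\]
\end{definition}

Evaluation at a unit vector is an example.
Maximizing $\pE f$ over all pseudo-expectations is a semidefinite program of
polynomial size.
Like \cite{HSS15}, we ignore numerical precision in solving it.
The bilinear form $\pE\ip{p,q}$ on vectors of polynomials of degree at most $2$
is positive semidefinite, so it obeys Cauchy--Schwarz:
\begin{equation}\label{eq:cs}
  |\pE\ip{p,q}|\le(\pE\|p\|^2)^{1/2}(\pE\|q\|^2)^{1/2}.
\end{equation}

\subsection{The Union Bound over a Net}

We use the usual net argument, stated for moments.
Its short proof is in Appendix~\ref{app:net}.
Throughout, $K=4\cdot9^3$.

\begin{lemma}\label{lem:net}
Let $\bF$ be a tensor of order $k\le3$ over $\R^d$ with centered, jointly
Gaussian entries.
Suppose $\E\bF(u_1,\dots,u_k)^2\le s^2$ for all unit $u_1,\dots,u_k$.
Then $\E\|\bF\|^p\le(Ks\sqrt d)^p$ for $1\le p\le d$.
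\end{lemma}

\section{Certificates for Random Cubic Forms}\label{sec:certificates}

The following is a variant of \cite[Definition 3.1]{HSS15}.

\begin{definition}
For $\lambda\ge0$, a $3$-tensor $\bB$ is \emph{$\lambda$-bounded} if
$\lambda^2\|x\|^4-\|\bB(\cdot,x,x)\|^2$ is a sum of squares of quadratic forms.
\end{definition}

Every $\bB$ is $\|\bB\|_F$-bounded, by \eqref{eq:rep} with $M=\sum_ib_ib_i^T$.

\begin{lemma}\label{lem:bounded}
Let $\bB$ be $\lambda$-bounded and let $\pE$ be a pseudo-expectation.
\begin{enumerate}
\item[(a)] $|\pE\bB(x)|\le\lambda$.
\item[(b)] If $\bB$ is symmetric and $v$ is a unit vector, then
  $\pE\bB(x)-\bB(v)\le3\lambda\,(\pE\|x-v\|^2)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\pE\|\bB(\cdot,x,x)\|^2\le\lambda^2$.
Applying \eqref{eq:cs} to $\bB(x)=\ip{x,\bB(\cdot,x,x)}$ gives (a).

For (b), the symmetric matrix $M=\sum_iv_iB_i$ has
$\|M\|=\max_{\|u\|=1}|\ip{v,\bB(\cdot,u,u)}|\le\lambda$.
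So $\pE\|Mx\|^2\le\lambda^2$ and $\|Mv\|\le\lambda$.
Now apply \eqref{eq:cs} to each term of
\[
  \bB(x)-\bB(v)=\ip{x-v,\bB(\cdot,x,x)}+\ip{x-v,Mx}+\ip{x-v,Mv}.\qedhere
\]
\end{proof}

The next theorem holds all of the probability needed for
Theorem~\ref{thm:main-informal}.

\begin{theorem}\label{thm:concentration}
Let $\bA$ be admissible and let $Z$ be as in \eqref{eq:Z}.
Then $\|Z\|\le33K^2n^{3/2}$ with probability at least $1-e^{-n}$.
\end{theorem}

\begin{proof}
Let $\bA'$ be an independent copy of $\bA$.
Then $\bG=(\bA+\bA')/\sqrt2$ and $\bH=(\bA-\bA')/\sqrt2$ are also independent
copies of $\bA$, and
\[
  A_i\otimes A_i-A_i'\otimes A_i'=G_i\otimes H_i+H_i\otimes G_i .
\]
Summing the left side over $i$ and averaging over $\bA'$ gives $Z$.
By Jensen's inequality and the triangle inequality,
$\E\|Z\|^n\le2^n\E\|F\|^n$, where $F=\sum_iG_i\otimes H_i$.

Condition on $\bH$, so that $F$ is a centered Gaussian matrix.
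Take unit vectors $u,w\in\R^{n^2}$ and cut them into blocks $u_1,\dots,u_n$ and
$w_1,\dots,w_n$ in $\R^n$.
Then $\ip{u,Fw}=\sum_{ijk}\bG_{ijk}\ip{u_j,H_iw_k}$, so by \eqref{eq:admissible},
\begin{equation}\label{eq:variance}
  \E_{\bG}\ip{u,Fw}^2
  \le6\sum_{j,k}\|\bH(\cdot,u_j,w_k)\|^2
  \le6\|\bH\|^2\sum_{j,k}\|u_j\|^2\|w_k\|^2
  =6\|\bH\|^2 .
\end{equation}
Apply Lemma~\ref{lem:net} with $p=n$, first to $F$ given $\bH$
(order $2$, $d=n^2$, $s=\sqrt6\,\|\bH\|$) and then to $\bH$
(order $3$, $d=n$, $s=\sqrt6$):
\[
  \E\|F\|^n\le(\sqrt6\,Kn)^n\,\E\|\bH\|^n\le(6K^2n^{3/2})^n .
\]
Thus $\E\|Z\|^n\le(12K^2n^{3/2})^n$.
Since $12e<33$, Markov's inequality finishes the proof.
\end{proof}

From now on, $\lambda_n=6Kn^{3/4}$.

\begin{corollary}\label{cor:bounded}
On the event of Theorem~\ref{thm:concentration}, the tensor $\bA$ is
$\lambda_n$-bounded.
\end{corollary}

\begin{proof}
The matrix $Z$ represents $\|\bA(\cdot,x,x)\|^2$ minus its mean.
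The mean is represented by $\Sigma=\sum_i\E a_ia_i^T$, and $\|\Sigma\|\le6n$ by
\eqref{eq:admissible}.
Apply \eqref{eq:rep} to $Z+\Sigma$, whose norm is at most
$33K^2n^{3/2}+6n\le\lambda_n^2$.
\end{proof}

\section{Recovery and Certification via Sum of Squares}\label{sec:recovery}

The \emph{rounding} of a pseudo-expectation $\pE$ is the unit vector
$\pE x/\|\pE x\|$, or any unit vector if $\pE x=0$.
The algorithms below are \cite[Algorithms 4.1 and 4.2]{HSS15}, with a smaller
acceptance threshold in the second.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Input:} a $3$-tensor $\bT$ and, for certification, a number $\tau>0$.
\begin{algo}[Recovery]\label{alg:recover}
Compute a pseudo-expectation that maximizes $\pE\bT(x)$, and return its rounding
$v$.
\end{algo}
\begin{algo}[Certification]\label{alg:certify}
With $v$ as above, maximize $\pE[\bT(x)-\tau\ip{v,x}^3]$ over all
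pseudo-expectations.
Answer \textsc{certify} if the maximum is at most $50\lambda_n$, and
\textsc{fail} if not.
\end{algo}
\end{minipage}}
\end{center}

\begin{theorem}[Formal version of Theorem~\ref{thm:main-informal}]
\label{thm:main}
Let $\bT=\tau\cdot v_0^{\otimes3}+\bA$, with $v_0$ a unit vector, $\tau>0$, and
$\bA$ admissible.
With probability at least $1-e^{-n}$, all of the following hold.
\begin{enumerate}
\item The output $v$ of Algorithm~\ref{alg:recover} has
  $\|v-v_0\|\le16\lambda_n/\tau$, that is,
  $\ip{v,v_0}\ge1-128(\lambda_n/\tau)^2$.
\item For every $\delta\ge0$, the rounding $v'$ of any pseudo-expectation with
  $\pE\bT(x)\ge(1-\delta)\tau$ has $\ip{v',v_0}\ge1-6(\delta+\lambda_n/\tau)$.
\item Algorithm~\ref{alg:certify} answers \textup{\textsc{certify}}.
\end{enumerate}
On any input whatsoever, the answer \textup{\textsc{certify}} implies that every
unit vector $u$ satisfies
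\begin{equation}\label{eq:sound}
  \bT(u)\le\tau\ip{v,u}^3+50\lambda_n
  \le\bigl(1-\tfrac38\|u-v\|^2\bigr)\tau+50\lambda_n .
\end{equation}
\end{theorem}

Section~\ref{sec:certificates} controls the noise.
The following lemma controls the signal.

\begin{lemma}\label{lem:signal}
Let $\pE$ be a pseudo-expectation with rounding $v'$, let $w$ be a unit vector,
and put $r=(\pE\|x-w\|^2)^{1/2}$.
Then $\pE\ip{w,x}^3\le1-\frac38r^2$ and $\|v'-w\|\le2r$.
\end{lemma}

\begin{proof}
Let $t=\ip{w,x}$.
We have $1-t^3=(1-t)\bigl(\frac34+(t+\frac12)^2\bigr)$ and
$1-t=\frac12\|x-w\|^2-\frac12(\|x\|^2-1)$.
Therefore
\[
  1-\pE t^3=\tfrac38r^2+\tfrac12\pE\bigl\|(t+\tfrac12)(x-w)\bigr\|^2
  \ge\tfrac38r^2 .
\]
Next, $\|\pE x-w\|\le r$ by \eqref{eq:cs} applied to each coordinate.
No unit vector is closer to $\pE x$ than $v'$, so $\|v'-\pE x\|\le r$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
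Both algorithms see only the polynomial $\bT(x)$, which does not change when
$\bA$ is replaced by $\Sym\bA$.
So we may assume that $\bA$ is symmetric.
By Corollary~\ref{cor:bounded}, it is $\lambda_n$-bounded with probability at
least $1-e^{-n}$.
We assume this from here on, and write $r=(\pE\|x-v_0\|^2)^{1/2}$.

(1) An optimal $\pE$ is at least as good as evaluation at $v_0$.
By Lemmas~\ref{lem:signal} and~\ref{lem:bounded}(b),
\[
  0\le\pE\bT(x)-\bT(v_0)\le-\tfrac38\tau r^2+3\lambda_nr .
\]
Hence $r\le8\lambda_n/\tau$ and $\|v-v_0\|\le2r\le16\lambda_n/\tau$.

(2) Lemmas~\ref{lem:signal} and~\ref{lem:bounded}(a) give
$(1-\delta)\tau\le(1-\frac38r^2)\tau+\lambda_n$.
So $r^2\le\frac83(\delta+\lambda_n/\tau)$, and the claim follows from
$\ip{v',v_0}=1-\frac12\|v'-v_0\|^2\ge1-2r^2$.

(3) Write $\bT-\tau v^{\otimes3}=\bA+\bB$, where
$\bB=\tau(v_0^{\otimes3}-v^{\otimes3})$.
Changing one tensor factor at a time gives
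$\|\bB\|_F\le3\tau\|v-v_0\|\le48\lambda_n$.
Since $\bB$ is $\|\bB\|_F$-bounded, Lemma~\ref{lem:bounded}(a) shows that
$\pE[\bA(x)+\bB(x)]\le49\lambda_n$ for every pseudo-expectation.

Finally, take $\pE$ to be evaluation at $u$.
The first inequality of \eqref{eq:sound} is then the test passed in
Algorithm~\ref{alg:certify}, and the second is Lemma~\ref{lem:signal} with $w=v$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

The upper bound used the top of the spectrum of $\sum_iA_i\otimes A_i$.
The lower bound also uses the bottom.
We state a deterministic version, deduce Theorem~\ref{thm:lower} from it, and
then give the construction.

\begin{theorem}[Lower Bound, General Version]\label{thm:lower-general}
Let $\lambda>0$ and let $\bA$ be a symmetric, $\lambda$-bounded $3$-tensor.
Suppose that
\begin{equation}\label{eq:bottom}
  \sum_m\Tr(A_mQA_mQ)\ge-\lambda^2\|Q\|_F^2
  \qquad\text{for every symmetric matrix $Q$.}
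\end{equation}
Then some pseudo-expectation has $\pE\bA(x)\ge\|\bA\|_F^2/(9\lambda n^{3/2})$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
As before, it is enough to treat the two symmetric models.
We work on the event of Theorem~\ref{thm:concentration}, where $\bA$ is
$\lambda_n$-bounded and $\|Z\|\le\lambda_n^2$.

The left side of \eqref{eq:bottom} is the quadratic form of
$\sum_mA_m\otimes A_m$ at $Q$, viewed as a vector.
So \eqref{eq:bottom} holds with $\lambda=\lambda_n$ provided that its left side
has nonnegative mean for each fixed $Q$.
In the averaged model,
$\sum_m\E\bA_{mij}\bA_{mkl}
=\frac{n+2}6(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})$,
and the mean is $\frac{n+2}6\bigl((\Tr Q)^2+\|Q\|_F^2\bigr)$.
In the other model, $\E\bA_{mij}\bA_{mkl}$ is the indicator of
$\{i,j\}=\{k,l\}$, and the mean is
$n\bigl((\Tr Q)^2+\sum_{i\ne j}Q_{ij}^2\bigr)$.

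In both models, $\|\bA\|_F^2$ is at least a $\chi^2$ variable $Y$ with
$D=\binom{n+2}3\ge n^3/6$ degrees of freedom.
We have
$\Pr(Y\le D/4)\le e^{D/4}\E e^{-Y}=e^{D/4}3^{-D/2}\le e^{-D/4}$.
So with probability $1-O(e^{-n})$, Theorem~\ref{thm:lower-general} gives
\[
  \pE\bA(x)\ge\frac{n^{3/2}}{216\,\lambda_n}=:2cn^{3/4}.
\]
The tensor $v_0^{\otimes3}$ is $1$-bounded.
For $\tau\le cn^{3/4}$, Lemma~\ref{lem:bounded}(a) therefore gives
$\pE\bT(x)\ge cn^{3/4}\ge\tau$.
By the same lemma the optimum is at most $\tau+\lambda_n=O(n^{3/4})$.
\end{proof}

\subsection{Construction of the Pseudo-Expectation}

\begin{proof}[Proof of Theorem~\ref{thm:lower-general}]
For a symmetric matrix $S$, define a linear functional on quartic forms by
\[
  \cW_S(x_ix_jx_kx_l)=S_{ij}S_{kl}+S_{ik}S_{jl}+S_{il}S_{jk}.
\]
This is Wick's formula for a Gaussian of covariance $S$, except that $S$ may be
indefinite.
For quadratic forms $p=\ip{x,Px}$ and $q=\ip{x,Qx}$ with $P,Q$ symmetric,
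\begin{equation}\label{eq:wick}
  \cW_S(pq)=\ip{S,P}\ip{S,Q}+2\Tr(SPSQ).
\end{equation}
In particular, $\cW_{\Id}(q^2)\ge2\|Q\|_F^2$.
Define a linear functional $\cL$ by
\[
  \cL=\sum_m\cW_{A_m}+2\lambda^2\cW_{\Id}\quad\text{on quartic forms},
  \qquad
  \cL(x_ix_jx_k)=\lambda\sqrt n\,\bA_{ijk},
\]
and by $\cL(f)=\cL(\|x\|^2f)$ on forms $f$ of degree $2$, $1$, and $0$, in that
order.
Then $\cL$ satisfies the sphere constraint by definition.

\emph{Positivity.}
By the sphere constraint, multiplying the constant term of a quadratic polynomial
by $\|x\|^2$ does not change the value of $\cL$ on its square.
So it suffices to consider $q+\ell$, with $q=\ip{x,Qx}$ and $\ell=\ip{b,x}$.
Let $y\in\R^n$ have coordinates $y_m=\ip{A_m,Q}$.
By \eqref{eq:wick} and \eqref{eq:bottom},
\begin{equation}\label{eq:quartic}
  \cL(q^2)\ge\|y\|^2-2\lambda^2\|Q\|_F^2+2\lambda^2\cW_{\Id}(q^2)
  \ge\|y\|^2+\lambda^2\cW_{\Id}(q^2).
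\end{equation}
This holds for every quadratic form, and so for each $x_i\ell$.
Summing over $i$,
\[
  \cL(\ell^2)=\sum_i\cL\bigl((x_i\ell)^2\bigr)
  \ge\lambda^2\cW_{\Id}(\|x\|^2\ell^2)=\lambda^2(n+2)\|b\|^2 .
\]
Also $\cL(q\ell)=\lambda\sqrt n\,\ip{y,b}$, and $\cL(q^2)\ge\|y\|^2$ by
\eqref{eq:quartic}.
Together these give
\[
  \cL\bigl((q+\ell)^2\bigr)\ge\|y+\lambda\sqrt n\,b\|^2\ge0 .
\]

\emph{Normalization.}
By \eqref{eq:wick},
$\cW_{A_m}(\|x\|^4)=(\Tr A_m)^2+2\|A_m\|_F^2=\cW_{\Id}(\ip{x,A_mx}^2)$.
Since $\bA$ is $\lambda$-bounded and $\cW_{\Id}$ is nonnegative on squares,
\[
  0<\cL(1)=\cW_{\Id}\bigl(\|\bA(\cdot,x,x)\|^2+2\lambda^2\|x\|^4\bigr)
  \le3\lambda^2n(n+2)\le9\lambda^2n^2 .
\]
Thus $\pE=\cL/\cL(1)$ is a pseudo-expectation.
As $\cL(\bA(x))=\lambda\sqrt n\,\|\bA\|_F^2$, it has the required value.
\end{proof}

\section{Conclusion}

\subsection*{Open Problems}

Corollary~\ref{cor:bounded} and Theorem~\ref{thm:lower} place the degree-$4$
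value of a random cubic form between two constant multiples of $n^{3/4}$.
The constants that come from nets are poor.
Does the ratio to $n^{3/4}$ converge, and to what?
It would also be interesting to know whether conditioning and nets can replace
the trace moment calculations now used for larger relaxations, such as those in
\cite{KX25}.

\appendix

\section{The Net Bound}\label{app:net}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Let $N$ be a maximal $\frac14$-separated subset of the unit sphere of $\R^d$.
The open balls of radius $\frac18$ around its points are disjoint and lie in a
ball of radius $\frac98$, so $|N|\le9^d$.
Move the arguments of a maximizing tuple to their nearest points in $N$, one at a
time.
Each move changes the value of $\bF$ by at most $\frac14\|\bF\|$.
Since $k\le3$, we get $\|\bF\|\le4\max_{u\in N^k}|\bF(u_1,\dots,u_k)|$.

A standard Gaussian $g$ has
$(\E|g|^d)^2\le\E g^{2d}=1\cdot3\cdots(2d-1)\le d^d$, by the AM--GM inequality.
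Bounding the maximum by the sum,
\[
  \E\|\bF\|^d\le4^d\sum_{u\in N^k}\E|\bF(u_1,\dots,u_k)|^d
  \le4^d\,9^{3d}\,(s\sqrt d)^d=(Ks\sqrt d)^d .
\]
The case $p<d$ follows from Jensen's inequality.
\end{proof}

\end{document}
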